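\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\C{\mathcal{C}}
\def\I{\mathcal{I}}
\def\J{\mathcal{J}}
\def\dist{\mathrm{Dist}}

\begin{document}

\title{The Weakest Constraint Qualification for Exact Penalization in Nonlinear and Cardinality-Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Exactness of the $\ell_1$ penalty is usually derived from a constraint qualification, such as pseudonormality, that implies a local error bound. This paper determines which constraint systems make the penalty exact for every twice continuously differentiable objective. Consider a nonlinear program, or a cardinality-constrained problem at a point of full cardinality, with $\C^3$ constraints. We prove that exactness holds for all $\C^2$ objectives if and only if a square-root error bound holds and projections onto the feasible set have bounded Lagrange multipliers. This condition is strictly weaker than the error bound. In contrast, the error bound is necessary for exactness over the class $\C^{1,\alpha}$ whenever $\alpha<1$. We also treat points of smaller cardinality and introduce a second-order form of pseudonormality. The latter shows that the penalty is exact for smooth problems over two sparse orthonormal vectors, where the error bound can fail.
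\end{abstract}

\section{Introduction}

We study exact penalties for the cardinality-constrained optimization (CCO) problem
\begin{equation}\label{P1}
\min_{x\in\R^n}~f(x)\quad\mathrm{s.t.}\quad g(x)\le 0,\quad h(x)=0,\quad \|x\|_0\le s,
\end{equation}
where $f:\R^n\to\R$, $g:\R^n\to\R^m$ and $h:\R^n\to\R^p$ are continuously differentiable and $\|x\|_0$ counts the nonzero entries of $x$. We allow $s=n$, so the classical nonlinear program is included. The penalized problem is
\begin{equation}\label{P2}
\min_{\|x\|_0\le s}~F_\tau(x):=f(x)+\tau P(x),\qquad P(x):=\|g^+(x)\|_1+\|h(x)\|_1 .
\end{equation}
In the terminology of Bertsekas and Ozdaglar \cite{BO}, the constraints admit an exact penalty at $x^*$ if every smooth $f$ having $x^*$ as a strict local minimizer in \eqref{P1} also has $x^*$ as a local minimizer in \eqref{P2}, for some finite $\tau$.

\subsection{Literature review}

Earlier work on exactness follows three lines.
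\begin{itemize}
\item \textit{The first line} seeks conditions on the constraints alone. These include the Mangasarian--Fromovitz condition \cite{HM}, pseudonormality \cite{BO}, quasinormality \cite{GYZ} and directional versions of the last two \cite{BCH}. For CCO, Xiao and Ye \cite{XY} used the relaxed constant positive linear dependence condition (RCPLD). Pan, Xie, Xiu and Tao \cite{PXXT} used CC-pseudonormality and left exactness under weaker qualifications for future work. All these conditions imply the local error bound, also called metric subregularity, which gives exactness by Clarke's principle \cite[Proposition 2.4.3]{Clarke}.

\item \textit{The second line} seeks characterizations. For one fixed objective, exactness is equivalent to calmness of the problem \cite{Burke}. Exactness for all Lipschitz objectives is equivalent to the error bound \cite{Dolgopolik}, because the negative distance to the feasible set is then an admissible objective. That argument does not apply to smooth objectives. For the existence of multipliers, the smooth case was settled by Gould and Tolle \cite{GT}: Guignard's condition is necessary and sufficient. We know of no published counterpart for exact penalties.

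\item \textit{The third line} concerns degenerate constraints. Square-root error bounds hold for 2-regular equations \cite{IS}. Under additional assumptions on the objective, exactness is known for such equations \cite{AAI} and for complementarity constraints \cite{RaW}.
\end{itemize}

\textit{What, then, is the weakest constraint qualification under which the penalty is exact for all smooth objectives?}

\subsection{Contributions}

The answer depends on the degree of smoothness. Table~\ref{tab} summarizes it.
\begin{itemize}
\item[(1)] We introduce the \emph{proximal constraint qualification} (PCQ), which consists of a square-root error bound and bounded multipliers for projections. Our main result, Theorem~\ref{main}, applies when $g,h\in\C^3$ and either $s=n$ or $\|x^*\|_0=s$. It states that PCQ is necessary and sufficient for exactness for all $\C^2$ objectives. No uniformity in $f$ is assumed. Even so, this property at the single point $x^*$ forces the same property at all nearby feasible points.

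\item[(2)] In the same setting, exactness for all $\C^{1,\alpha}$ objectives with $\alpha<1$ is equivalent to the error bound (Theorem~\ref{low}). The weakest qualification therefore changes precisely when the gradient becomes Lipschitz.

\item[(3)] At an arbitrary feasible point of \eqref{P1}, we characterize exactness for $\C^1$ and for $\C^{1,1}$ objectives (Theorems~\ref{low} and~\ref{several}). At such a point, PCQ on each admissible support is sufficient for $\C^{1,1}$ objectives, but it need not be necessary.

\item[(4)] We give a second-order weakening of CC-pseudonormality that implies PCQ (Theorem~\ref{sopn}). It holds at every feasible point of sparse principal component analysis with two orthogonal components, including points where the error bound fails.
\end{itemize}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\caption{Conditions for exactness when $g,h\in\C^3$ and either $s=n$ or $\|x^*\|_0=s$.}\label{tab}
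\begin{tabular}{|c|c|c|}
\hline
Objectives & Known & This paper\\ \hline\hline
$\C^1$, or $\C^{1,\alpha}$ with $\alpha<1$ & error bound is sufficient & error bound is necessary and sufficient\\ \hline
$\C^{1,1}$ or $\C^2$ & error bound is sufficient & PCQ is necessary and sufficient\\ \hline
\end{tabular}
\end{table}

\subsection{Organization}

Section~\ref{S2} sets up the tools, and Section~\ref{S3} proves the characterizations. Section~\ref{S4} develops the second-order criterion and its application. Section~\ref{S5} lists remaining questions.

\section{Preliminaries}\label{S2}

\subsection{Notations}

Let $\Omega:=\{x\mid g(x)\le0,\ h(x)=0\}$ and $S:=\{x\mid\|x\|_0\le s\}$, and fix $x^*\in\Omega\cap S$. Put $\I(x^*):=\{i\mid g_i(x^*)=0\}$. For an index set $J$, let $S_J$ be the subspace of vectors supported in $J$. Write $x_J$ for the projection of $x$ onto $S_J$, and $\nabla_Jf:=(\nabla f)_J$.

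Let $\J(x^*)$ consist of the sets $J$ of size $s$ that contain the support of $x^*$. We call the corresponding subspaces $S_J$ the \emph{branches} at $x^*$. Near $x^*$, the set $S$ is their union. There is only one branch if $s=n$ or $\|x^*\|_0=s$.

The norm is Euclidean, $\B(x,r)$ is the closed ball, and $\Pi_C(z)$ is the set of points of $C$ nearest to $z$. For $0<\alpha\le1$, the class $\C^{1,\alpha}$ consists of the functions whose gradient is locally $\alpha$-H\"older. In proofs we translate $x^*$ to the origin. The letter $K$ denotes a constant that may change from line to line.

\subsection{Tangent and linearized cones}\label{S22}

When working on one branch, we identify it with $\R^s$. We list the functions $g_i$, $i\in\I(x^*)$, and $\pm h_j$ as $c=(c_1,\dots,c_l)$. All the properties studied below are local, so we may discard the inactive inequalities and write
\[
C=\{x\mid c(x)\le0\},\qquad P(x)=\|c^+(x)\|_1,\qquad c(0)=0 .
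\]
The case $l=0$ is trivial. Let $A:=Dc(0)$ and $R(x):=c(x)-Ax$. If $c\in\C^2$, then near the origin
\begin{equation}\label{rem}
\|R(x)-R(y)\|\le K(\|x\|+\|y\|)\|x-y\|.
\end{equation}

Let $T$ be the Bouligand tangent cone to $C$ at $0$, and let $L:=\{u\mid Au\le0\}\supseteq T$ be the linearized cone. Guignard's condition is the equality of polar cones $T^\circ=L^\circ$. For $I\subseteq\{1,\dots,l\}$, put
\[
N_I:=\{A^\top\lambda\mid\lambda\ge0,\ \lambda_i=0\text{ for }i\notin I\},
\]
so that $L^\circ=N_{\{1,\dots,l\}}$. We use two standard facts about polyhedra.
\begin{itemize}
\item Hoffman's lemma \cite{Hoffman}: for each matrix $A$ there is $H$ such that $\dist(x,\{u\mid Au\le b\})\le H\|(Ax-b)^+\|$ for all $x$ and all $b$ for which the polyhedron is nonempty.
\item By Carath\'eodory's theorem, every vector $v$ in a finitely generated cone is a nonnegative combination of linearly independent generators. Its coefficients can thus be bounded by $K\|v\|$.
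\end{itemize}

\subsection{Exactness and error bounds}

In the rest of this section, $X$ is either $S$ or a branch, and $C:=\Omega\cap X$.

\begin{definition}
Let $\mathcal F$ be one of the classes $\C^1$, $\C^{1,\alpha}$, $\C^2$. The penalty is \emph{$\mathcal F$-exact} at $x^*$ on $X$ if, whenever $x^*$ is a strict local minimizer of $f\in\mathcal F$ on $C$, there is $\tau>0$ such that $x^*$ is a local minimizer of $f+\tau P$ on $X$.
\end{definition}

\begin{definition}
The \emph{error bound} holds at $x^*$ on $X$ if there is $\kappa$ such that $\dist(x,C)\le\kappa P(x)$ for all $x\in X$ near $x^*$.
\end{definition}

The following function records the quadratics that define the proximal hull of $C$ \cite[Example 1.44]{RW}:
\begin{equation}\label{E}
E(x,w):=\min_{y\in C}\big\{\langle w,x-y\rangle+\|y-x\|^2\big\}=\dist(x+w/2,C)^2-\|w\|^2/4 .
\end{equation}
The minimum is attained exactly on $\Pi_C(x+w/2)$. We have $E(x,0)=\dist(x,C)^2$, and $E(x,w)\le0$ for $x\in C$. Taking $y=0$ in the first expression, and shifting variables in the second, gives
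\begin{align}
E(x,w)&\le\langle w,x\rangle+\|x\|^2,\label{E1}\\
E(x+u,w-2u)&=E(x,w)+\langle w,u\rangle-\|u\|^2.\label{E2}
\end{align}
The quadratic
\[
Q_{x,w}(y):=\langle w,x-y\rangle+\|y-x\|^2-E(x,w)
\]
is nonnegative on $C$ and equals $-E(x,w)$ at $x$. Our proofs pass through the following auxiliary property: there are $\kappa,\epsilon>0$ such that
\begin{equation}\label{U}
E(x,w)\le\kappa P(x)\qquad\text{for all }x\in X\cap\B(x^*,\epsilon)\text{ and }\|w\|\le\epsilon. \tag{U}
\end{equation}

\begin{lemma}\label{descent}
Let $x^*$ be a local minimizer of $f\in\C^{1,1}$ on $C$. For every sufficiently large $M$,
\begin{equation}\label{desc}
f(x^*)\le f(x)+M\,E\big(x,-\nabla f(x)/M\big)\qquad\text{for all $x$ near $x^*$}.
\end{equation}
In particular, under \eqref{U}, $x^*$ is a local minimizer of $F_\tau$ on $X$ for all large $\tau$.
\end{lemma}

\begin{proof}
Suppose that $f\ge f(0)$ on $C\cap\B(0,\rho)$. Take $M$ so large that, on $\B(0,\rho)$, the gradient of $f$ is $M$-Lipschitz and has norm at most $M\rho/2$. Let $\|x\|\le\rho/4$, $w=-\nabla f(x)/M$ and $y\in\Pi_C(x+w/2)$. Then $\|y\|\le2\|x+w/2\|\le\rho$, and hence
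\[
f(0)\le f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+M\|y-x\|^2=f(x)+ME(x,w).\qedhere
\]
\end{proof}

\subsection{Test functions}

Strictness of the minimizer plays no role in the definition of exactness.

\begin{lemma}\label{strict}
Suppose that the penalty is $\mathcal F$-exact at $0$ on $X$. If $f\in\mathcal F$, $f(0)=0$ and $f\ge0$ on $C$ near $0$, then there is $\tau$ such that $f+\tau P\ge0$ on $X$ near $0$.
\end{lemma}

\begin{proof}
Otherwise there are $x^k\to0$ in $X\setminus C$ with $f(x^k)+kP(x^k)<0$. Take a smooth partition of unity $\{\eta_j\}$ on the punctured space, with compact supports. Each support contains only finitely many $x^k$. For small enough $b_j>0$, the function $\psi=\sum_jb_j\eta_j$ is therefore $\C^\infty$, vanishes only at $0$, and satisfies $\psi(x^k)\le P(x^k)$. Then $0$ is a strict local minimizer of $f+\psi$ on $C$, while $f+\psi+(k-1)P<0$ at $x^k$. This contradicts exactness.
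\end{proof}

Fix $\chi\in\C^\infty$, supported in $\B(0,1/2)$, with $0\le\chi\le1$ and $\chi(0)=1$. Given nonzero points $x^k\to0$, put $r_k:=\|x^k\|$ and pass to a subsequence with $r_{k+1}\le r_k/4$. The functions $\chi_k(y):=\chi((y-x^k)/r_k)$ then have disjoint supports.

\begin{lemma}\label{glue}
Let $\phi_k\in\C^2$ satisfy $\|D^j\phi_k\|\le Kr_k^{2-j}$ on $\B(x^k,r_k/2)$ for $j=0,1,2$. Put $\Phi:=\sum_ka_k\chi_k\phi_k$. Then $\Phi\in\C^2$ if $a_k\to0$, and $\Phi\in\C^{1,\alpha}$ if $a_k=r_k^{\alpha-1}$ with $0<\alpha\le1$.
\end{lemma}

\begin{proof}
The product rule gives $\|D^j(\chi_k\phi_k)\|\le Kr_k^{2-j}$. In the first case, $D^j\Phi(y)=o(\|y\|^{2-j})$ as $y\to0$, so $\Phi\in\C^2$. In the second case, the gradient of the $k$th term is bounded by $Kr_k^\alpha$ and is $Kr_k^{\alpha-1}$-Lipschitz. These gradients are thus uniformly $\alpha$-H\"older. Since their supports are disjoint, their sum is also $\alpha$-H\"older.
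\end{proof}

\section{Exact penalization for problem \eqref{P1}}\label{S3}

\subsection{Constraint qualifications}

\begin{definition}
The \emph{proximal constraint qualification} (PCQ) holds at $x^*$ on the branch $S_J$ if there is $\kappa$ such that every $z\in S_J$ near $x^*$ has the following two properties.
\begin{itemize}
\item[(Q1)] $\dist(z,\Omega\cap S_J)^2\le\kappa P(z)$.
\item[(Q2)] For each $y\in\Pi_{\Omega\cap S_J}(z)$, there are $\lambda\in[0,\kappa]^m$ and $\mu\in[-\kappa,\kappa]^p$ such that
\[
z-y=\sum_{i=1}^m\lambda_i\nabla_Jg_i(y)+\sum_{j=1}^p\mu_j\nabla_Jh_j(y),\qquad\lambda_ig_i(y)=0\quad(i=1,\dots,m).
\]
\end{itemize}
\end{definition}

The next example shows that PCQ does not imply the error bound, and that neither of its parts implies the other.

\begin{example}\label{ex1}
Let $s=n$ and $x^*=0$.
\begin{itemize}
\item[(1)] Let $h(x)=x_1x_2$ on $\R^2$. By symmetry, it suffices to consider $|z_2|\le|z_1|\neq0$ and $y=(z_1,0)$. Then $\|z-y\|^2\le|h(z)|$ and $z-y=(z_2/z_1)\nabla h(y)$, so PCQ holds. The error bound fails along $(t,t)$.
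\item[(2)] For $h(x)=x^2$ on $\R$, (Q1) holds and (Q2) fails.
\item[(3)] Let $h(x)=(x_1^2-x_2^2,\,x_2^2-x_3^2)$ and $g(x)=x_1x_2x_3$. The feasible set consists of four rays through the vertices of a regular tetrahedron. Hence every projection satisfies $\|z-y\|\le K\|y\|$. For $y\ne0$, the gradients of $h$ span $y^\perp$ and scale linearly with $y$. Thus (Q2) holds, and Guignard's condition holds at every feasible point. However, (Q1) fails along $(t,t,t)$, $t>0$, where $P=t^3$.
\end{itemize}
\end{example}

\subsection{Theoretical guarantee}

A single multiplier from (Q2) does not give exactness directly, because the curvature of the constraints creates an error as large as the quantity to be estimated. We overcome this by finding two projections at different scales with the same active set.

\begin{theorem}\label{suff}
Let $g,h\in\C^2$. On each branch, PCQ is equivalent to \eqref{U}. Consequently, if $x^*$ is a local minimizer of \eqref{P1} with $f\in\C^{1,1}$ and PCQ holds on every branch at $x^*$, then $x^*$ is a local minimizer of \eqref{P2} for all large $\tau$.
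\end{theorem}

\begin{proof}
Assume \eqref{U}. The choice $w=0$ gives (Q1). Let $z$ be small and $y\in\Pi_C(z)$. For $x$ near $y$, the choice $w=2(z-x)$ gives
\[
\|z-y\|^2\le\|z-x\|^2+\kappa P(x).
\]
So $y$ is a local minimizer of the right-hand side. Its first-order optimality condition is (Q2).

Conversely, assume PCQ. Let $x$ and $w$ be small, with $\delta:=E(x,w)>0$. For $t\in[0,1]$, put $e(t):=E(x,tw)$ and choose $y_t\in\Pi_C(x+tw/2)$. By (Q2), there is a nonnegative combination $\ell_t$ of the functions $c_i$ active at $y_t$ such that
\[
\nabla\ell_t(y_t)=tw+2(x-y_t).
\]
Its coefficients are at most $2\kappa$. Hence there is $K_0$, independent of $x$, $w$ and $t$, such that $\ell_t\le K_0P$ and $\nabla\ell_t$ is $K_0$-Lipschitz on the unit ball. Set
\[
\theta:=\frac1{4K_0+6},\qquad N:=2^l+1,\qquad\rho_j:=\theta^j\sqrt\delta .
\]
If $e(0)\ge\rho_N^2$, then (Q1) gives $\delta\le\theta^{-2N}\kappa P(x)$, as required.

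Otherwise, continuity provides $t_j\in(0,1)$ with $e(t_j)=\rho_j^2$ for $j=1,\dots,N$. Write $y^j:=y_{t_j}$. Since
\[
e(t_j)<e(1)\le e(t_j)+(1-t_j)\langle w,x-y^j\rangle,
\]
we have $\langle w,x-y^j\rangle>0$. It follows that $\|y^j-x\|\le\rho_j$.

There are only $2^l$ active sets, so $y^i$ and $y^j$ have the same one for some $i<j$. Then $\ell:=\ell_{t_i}$ vanishes at $y^j$. The segment $[y^j,x]$ lies within distance $2\rho_i$ of $y^i$, so $\|\nabla\ell-t_iw\|\le(2K_0+2)\rho_i$ on it. Moreover, the definition of $e(t_i)$ gives $t_i\langle w,x-y^j\rangle\ge\rho_i^2-\rho_j^2$. Therefore
\[
K_0P(x)\ge\ell(x)-\ell(y^j)\ge\rho_i^2-\rho_j^2-(2K_0+2)\rho_i\rho_j\ge\big(1-(2K_0+3)\theta\big)\rho_i^2\ge\tfrac12\theta^{2N}\delta .
\]
This proves \eqref{U}. The last assertion follows by applying Lemma~\ref{descent} on each of the finitely many branches.
\end{proof}

\subsection{Necessity of the qualification}

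In the next four lemmas we work on one branch, in the notation of Section~\ref{S22}. We assume that $c\in\C^3$ and that the penalty is $\C^2$-exact at $0$. The goal is \eqref{U}.

The difficulty is that exactness is known only for one objective at a time. The gradient of a fixed $\C^2$ function varies by only $O(\|x\|)$, whereas $w$ in \eqref{U} ranges over a fixed ball. We first handle vectors $w$ close to one of the cones $N_I$.

\begin{lemma}\label{A}
For each $I\subseteq\{1,\dots,l\}$ and $B>0$, there are $\kappa,\epsilon>0$ such that
\[
E(x,w)\le\kappa\Big(P(x)+\sum_{i\in I}|c_i(x)|\Big)
\]
whenever $\|x\|\le\epsilon$ and $\|w-A^\top\lambda\|\le B\|x\|$ for some $\lambda\in[0,B]^l$ supported in $I$.
\end{lemma}

\begin{proof}
Otherwise there are admissible triples $(x^k,w^k,\lambda^k)$ with $x^k\to0$ and
\[
\delta_k:=E(x^k,w^k)>k^2\pi_k,\qquad\pi_k:=P(x^k)+\sum_{i\in I}|c_i(x^k)|.
\]
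In particular, $x^k\notin C$. Consider only $k\ge B$, and put $Q_k:=Q_{x^k,w^k}$ and $\phi_k:=Q_k+\langle\lambda^k,c\rangle$. On $\B(0,2r_k)$ we have $D^2\phi_k=O(1)$ and
\[
\nabla\phi_k(y)=-w^k+2(y-x^k)+Dc(y)^\top\lambda^k=O(r_k).
\]
Also $\phi_k(0)\ge0$ and $\phi_k(x^k)\le-\delta_k+B\pi_k<0$. So $\phi_k$ has a zero in this ball, and $\phi_k=O(r_k^2)$ there. By Lemma~\ref{glue}, the function
\[
f:=-\sum_{i\in I}c_i+\sum_k\frac1k\chi_k\phi_k
\]
is $\C^2$, and $f(0)=0$. On the support of $\chi_k$ it equals
\[
\frac1k\chi_kQ_k-\sum_{i\in I}\Big(1-\frac{\chi_k\lambda_i^k}{k}\Big)c_i .
\]
Thus $f\ge0$ on $C$, while $f(x^k)\le-\delta_k/k+\pi_k<-(k-1)P(x^k)$. This contradicts Lemma~\ref{strict}.
\end{proof}

We next remove the terms $|c_i(x)|$ by moving $x$ until the relevant constraints become active.

\begin{lemma}\label{B}
For each $B>0$, there are $\kappa,\epsilon>0$ such that $E(x,w)\le\kappa P(x)$ whenever $\|x\|\le\epsilon$, $\|w\|\le1$ and $\dist(w,L^\circ)\le B\|x\|$.
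\end{lemma}

\begin{proof}
Otherwise there are admissible pairs with $r_k=\|x^k\|\to0$ and $\delta_k:=E(x^k,w^k)>kP(x^k)>0$. Let $v^k$ be the projection of $w^k$ onto $L^\circ$. Pass to a subsequence along which, for each $I$, the ratio $\dist(v^k,N_I)/r_k$ is either bounded or tends to infinity. Choose positive numbers $\beta_k\to\infty$ that are eventually smaller than every ratio of the second kind. Consider
\begin{equation}\label{LP}
\max_u~\langle v^k,u\rangle-\beta_kr_k\|u\|\quad\mathrm{s.t.}\quad c(x^k)+Au\le c^+(x^k).
\end{equation}
Write $v^k=A^\top\lambda^k$ with bounded $\lambda^k\ge0$. By \eqref{E1}, $\delta_k\le\langle v^k,x^k\rangle+(B+1)r_k^2$. For large $k$, every feasible $u$ therefore satisfies
\[
\langle v^k,u\rangle\le\langle\lambda^k,c^+(x^k)-c(x^k)\rangle\le KP(x^k)-\langle v^k,x^k\rangle+Kr_k^2\le Kr_k^2 .
\]
So \eqref{LP} has a solution $u^k$. Comparison with the feasible point $u=0$ gives
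\begin{equation}\label{gain}
\beta_kr_k\|u^k\|\le\langle v^k,u^k\rangle\le Kr_k^2 ,
\end{equation}
and in particular $u^k=o(r_k)$.

Along a further subsequence, the active set $I$ of \eqref{LP} at $u^k$ is constant. The optimality condition gives $\dist(v^k,N_I)\le\beta_kr_k$. By the choice of $\beta_k$, this improves to $\dist(v^k,N_I)=O(r_k)$. Hence Lemma~\ref{A} applies to the pairs $(x^k+u^k,\,w^k-2u^k)$, with constants independent of $k$.

By \eqref{rem}, $c(x^k+u^k)=c(x^k)+Au^k+O(r_k\|u^k\|)$. Consequently,
\[
P(x^k+u^k)+\sum_{i\in I}|c_i(x^k+u^k)|\le2P(x^k)+Kr_k\|u^k\| .
\]
Combining \eqref{E2}, \eqref{gain} and Lemma~\ref{A}, we obtain
\[
\delta_k+(\beta_k-B-1)r_k\|u^k\|\le E(x^k+u^k,w^k-2u^k)\le K\big(P(x^k)+r_k\|u^k\|\big).
\]
This is impossible for large $k$.
\end{proof}

For vectors $w$ far from $L^\circ$, we need to compare $C$ with $L$. Put
\[
\sigma(w):=\max\{\langle w,d\rangle\mid d\in T,\ \|d\|\le1\}.
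\]
The next lemma is the only place where third derivatives are used.

\begin{lemma}\label{C}
There are $K,t_0>0$ such that the following hold whenever $\|w\|\le1$.
\begin{itemize}
\item[(1)] $\langle w,y\rangle\le\sigma(w)\|y\|+K\|y\|^2$ for all $y\in C\cap\B(0,t_0)$.
\item[(2)] For each $t\in(0,t_0]$, there is $y\in C\cap\B(0,3t)$ with $\langle w,y\rangle\ge t\sigma(w)-Kt^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\psi(x):=\langle w,x\rangle/\|x\|$. Let $\theta\in\{1/2,2\}$, and let $y\in C$ have small norm $r>0$. We claim that there is $y'\in C$ with
\begin{equation}\label{step}
\|y'-\theta y\|\le r/4,\qquad\psi(y')\ge\psi(y)-Kr .
\end{equation}
The polyhedron $\{x\mid Ax\le-\theta^2R(y)\}$ contains $\theta^2y$. The point $\theta y$ violates its inequalities by $O(r^2)$, because $\theta Ay\le-\theta R(y)$. Hoffman's lemma gives a point $x=\theta y+O(r^2)$ in this polyhedron. Since $R(x)=\frac12D^2c(0)[x,x]+O(\|x\|^3)$, we have
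\[
c(x)\le R(x)-\theta^2R(y)=O(r^3).
\]
Thus $P(x)=O(r^3)$. Also $\psi(x)=\psi(y)+O(r)$.

There is a constant $K_1$ such that $\|\nabla\psi\|\le K_1/r$ and $\|D^2\psi\|\le K_1/r^2$ on $\B(\theta y,r/4)$. Put $v:=r^2\nabla\psi(x)/(8K_1)$, so that $\|v\|\le r/8\le\|x\|$. By Lemma~\ref{B} with $B=1$, some $y'\in C$ satisfies
\[
\langle v,x-y'\rangle+\|y'-x\|^2\le Kr^3 .
\]
Hence $\|y'-x\|\le r/8+O(r^{3/2})$, which gives the first part of \eqref{step}. The second part follows from Taylor's formula:
\[
\psi(y')-\psi(x)\ge-\frac{8K_1}{r^2}\big(\langle v,x-y'\rangle+\|y'-x\|^2\big)\ge-Kr .
\]

To prove (1), iterate \eqref{step} with $\theta=1/2$. Each step multiplies the norm by a factor in $[1/4,3/4]$. So the iterates tend to $0$, and the total loss in $\psi$ is $O(r)$. Every limiting direction lies in $T$, and hence $\psi(y)\le\sigma(w)+Kr$.

In (2), take $y=0$ if $\sigma(w)=0$. Otherwise $\sigma(w)$ is attained at a unit tangent vector, so some $y\in C$ has $0<\|y\|<t$ and $\psi(y)\ge\sigma(w)-t$. Iterate \eqref{step} with $\theta=2$ until the norm first reaches $t$. Each step multiplies the norm by a factor in $[7/4,9/4]$. The final point therefore has norm in $[t,3t]$ and satisfies $\psi\ge\sigma(w)-Kt$.
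\end{proof}

\begin{lemma}\label{D}
We have $L=\mathrm{conv}\,T$. Moreover, there is $\gamma>0$ such that $\sigma(w)\ge\gamma\,\dist(w,L^\circ)$ for all $w$.
\end{lemma}

\begin{proof}
\emph{Step 1: Guignard's condition.} Let $w\in T^\circ$ with $\|w\|\le1$. By Lemma~\ref{C}(1), the function $K\|x\|^2-\langle w,x\rangle$ is nonnegative on $C$ near $0$. Apply Lemma~\ref{strict} along $tu$, where $u\in L$ and $t\downarrow0$. Since $P(tu)=O(t^2)$, we get $\langle w,u\rangle\le0$. Thus $T^\circ=L^\circ$.

\emph{Step 2: the same condition on every face.} Fix $I$, and put $a:=\sum_{i\in I}\nabla c_i(0)\in L^\circ$ and $L_I:=L\cap a^\perp$. Every face of $L$ has this form. Let $v\in(T\cap L_I)^\circ$ with $\|v\|\le1$. We claim that
\begin{equation}\label{face}
\langle v,d\rangle\le K\eta,\qquad\text{where }\eta:=-\langle a,d\rangle\ge0,
\end{equation}
for every unit vector $d\in T$, with $K$ independent of $d$.

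Hoffman's lemma gives $d'\in L_I$ with $\|d'-d\|\le H\eta$. We may assume $H\eta\le1/2$, since otherwise \eqref{face} is immediate. Choose $y^k\in C$ with $r_k:=\|y^k\|\to0$ and $y^k/r_k\to d$. The polyhedron $\{x\mid Ax\le-R(y^k)\}$ contains $y^k$. By Hoffman's lemma it also contains a point $x^k=r_kd'+O(r_k^2)$. Then $c(x^k)\le R(x^k)-R(y^k)$, and \eqref{rem} gives
\[
P(x^k)\le(K\eta+o(1))r_k^2 .
\]
Put $w^k:=\sqrt{r_k}\,a+r_kv$ and choose $z^k\in\Pi_C(x^k+w^k/2)$, so that $z^k\to0$. For large $k$, Lemma~\ref{B} applies to $(x^k,w^k)$ with $B=3$. Since $\langle a,x^k\rangle=O(r_k^2)$, it yields
\begin{equation}\label{blow}
-\sqrt{r_k}\,\langle a,z^k\rangle+r_k\langle v,x^k-z^k\rangle+\|z^k-x^k\|^2\le(K\eta+o(1))r_k^2 .
\end{equation}
Feasibility of $z^k$ gives $\langle a,z^k\rangle\le K\|z^k\|^2$. Hence \eqref{blow} implies first $z^k=O(r_k)$, and then $|\langle a,z^k\rangle|=O(r_k^{3/2})$. A subsequence of $z^k/r_k$ thus converges to some $d''\in T\cap L_I$. The first term of \eqref{blow} is at least $-o(r_k^2)$, so dividing by $r_k^2$ gives $\langle v,d'-d''\rangle\le K\eta$. As $\langle v,d''\rangle\le0$ and $\|d'-d\|\le H\eta$, this proves \eqref{face}.

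Now \eqref{face} says that $v+Ka\in T^\circ=L^\circ$, and so $v\in L_I^\circ$. By the bipolar theorem, $\mathrm{conv}(T\cap L_I)$ is dense in $L_I$. Being convex, it contains the relative interior of $L_I$. The relative interiors of the faces cover $L$, so $L=\mathrm{conv}\,T$.

\emph{Step 3: the estimate.} Each of the finitely many generators of $L$ is a finite sum of vectors in $T$. Hence $L$ is generated by finitely many unit vectors in $T$. Carath\'eodory's theorem gives
\[
\dist(w,L^\circ)=\max\{\langle w,u\rangle\mid u\in L,\ \|u\|\le1\}\le K\sigma(w).\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $g,h\in\C^3$ and $J\in\J(x^*)$. On the branch $S_J$, the following are equivalent.
\begin{itemize}
\item[(1)] The penalty is $\C^2$-exact at $x^*$.
\item[(2)] PCQ holds at $x^*$.
\item[(3)] The penalty is $\C^{1,1}$-exact at every point of $\Omega\cap S_J$ in a neighborhood of $x^*$.
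\end{itemize}
In particular, if $s=n$ or $\|x^*\|_0=s$, then the penalty in \eqref{P2} is $\C^2$-exact at $x^*$ if and only if PCQ holds there.
\end{theorem}

\begin{proof}
By definition, PCQ persists at nearby feasible points of the branch. So (2) implies (3) by Theorem~\ref{suff} and Lemma~\ref{descent}. Clearly (3) implies (1).

Assume (1). Let $r:=\|x\|>0$ be small, let $\|w\|\le1$, and put $\eta:=\dist(w,L^\circ)$. Write the projection of $w$ onto $L^\circ$ as $A^\top\lambda$ with bounded $\lambda\ge0$. Since $Ax=c(x)-R(x)$,
\[
\langle w,x\rangle\le\eta r+K\big(P(x)+r^2\big).
\]
Lemma~\ref{C}(2) with $t=2r/\gamma$, together with Lemma~\ref{D}, provides $y\in C$ with $\|y\|\le Kr$ and $\langle w,y\rangle\ge2\eta r-Kr^2$. Inserting this $y$ in \eqref{E} gives
\[
E(x,w)\le-\eta r+K_2\big(P(x)+r^2\big),
\]
where $K_2$ is independent of $x$ and $w$. If $\eta\ge K_2r$, then $E(x,w)\le K_2P(x)$. Otherwise Lemma~\ref{B} applies with $B=K_2$. Thus \eqref{U} holds, and Theorem~\ref{suff} gives (2).
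\end{proof}

Since $E(x,w)\le\|w\|\dist(x,C)+\dist(x,C)^2$, the error bound implies \eqref{U}. Together with Lemma~\ref{D}, this gives, on a branch with $\C^3$ constraints,
\[
\text{error bound}\quad\Rightarrow\quad\text{PCQ}\quad\Rightarrow\quad\text{Guignard's condition}.
\]
By Example~\ref{ex1}, neither implication can be reversed. The hypothesis $g,h\in\C^3$ in Theorem~\ref{main} cannot be weakened to $g,h\in\C^2$.

\begin{example}
Let $s=n=2$, $x^*=0$, $\psi(x):=x_2-x_1\|x\|^{1/2}$ and $h:=(x_1\psi,x_2\psi)\in\C^2$. Then $C=\{\psi=0\}=-C$. If $0$ is a local minimizer of $f\in\C^2$ on $C$, then $\langle\nabla f(0),y\rangle=O(\|y\|^2)$ on $C$, which forces $\nabla f(0)=0$. Since $\psi\in\C^1$ and $\nabla\psi(0)\ne0$,
\[
f(x)-f(0)\ge-K\|x\|\dist(x,C)\ge-K\|x\|\,|\psi(x)|\ge-KP(x)
\]
near $0$. So the penalty is $\C^2$-exact. For $x=(0,t)$ and $w=(0,\sqrt t)$, however, the bound $y_2\le\|y\|^{3/2}$ on $C$ gives $E(x,w)\ge t^{3/2}-Kt^2$, while $P(x)=t^2$. Hence \eqref{U} fails, and so does PCQ.
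\end{example}

\subsection{Less regular objectives}

\begin{theorem}\label{low}
\begin{itemize}
\item[(1)] The penalty is $\C^1$-exact at $x^*$ on $S$ if and only if the error bound holds at $x^*$ on $S$.
\item[(2)] Let $g,h\in\C^2$ and $0<\alpha<1$. On each branch, the penalty is $\C^{1,\alpha}$-exact at $x^*$ if and only if the error bound holds at $x^*$.
\end{itemize}
\end{theorem}

\begin{proof}
In both parts, sufficiency follows from the inequality $f(x)\ge f(x^*)-K\dist(x,C)$, valid near a local minimizer. We prove necessity.

(1) If the error bound fails, there are $x^k\to0$ in $S$ with $d_k:=\dist(x^k,C)>k^2P(x^k)$. We have $d_k\le r_k$ and may assume $r_{k+1}\le r_k/4$. The terms of
\[
f(y):=-\sum_k\frac{d_k}{k}\,\chi\Big(\frac{y-x^k}{d_k}\Big)
\]
have disjoint supports and gradients of size $O(1/k)$. So $f\in\C^1$ and $f=0$ on $C$, while $f(x^k)<-kP(x^k)$. By Lemma~\ref{strict}, the penalty is not $\C^1$-exact.

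(2) Assume $\C^{1,\alpha}$-exactness. We first show that, for each $\eta>0$,
\begin{equation}\label{small}
E(x,w)\le\eta P(x)\qquad\text{for all small $x$ and all $\|w\|\le\|x\|$}.
\end{equation}
Otherwise there are violating pairs $(x^k,w^k)$ with $x^k\to0$. By \eqref{E1}, $0<E(x^k,w^k)\le2r_k^2$. Lemma~\ref{glue} then shows that $f:=\sum_kr_k^{\alpha-1}\chi_kQ_{x^k,w^k}$ is $\C^{1,\alpha}$. It is nonnegative on $C$, and $f(x^k)<-\eta r_k^{\alpha-1}P(x^k)$. Since $r_k^{\alpha-1}\to\infty$, this contradicts Lemma~\ref{strict}.

Let each $\nabla c_i$ be $K_0$-Lipschitz on the unit ball. Suppose that $\lambda\ge0$, $\sum_i\lambda_i=1$ and $A^\top\lambda=0$. Put $\ell:=\langle\lambda,c\rangle$ and $w:=\nabla\ell(x)/K_0$, so that $\|w\|\le\|x\|$. For $y\in\Pi_C(x+w/2)$, Taylor's formula gives
\[
0\ge\ell(y)\ge\ell(x)-K_0E(x,w).
\]
By \eqref{small}, $\langle\lambda,c(x)\rangle\le P(x)/(4l)$ for all small $x$, uniformly in $\lambda$. Farkas' lemma shows that the system
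\[
c_i(x)+(Au)_i\le P(x)/(4l),\qquad i=1,\dots,l,
\]
is solvable. By Hoffman's lemma it has a solution with $\|u\|\le HP(x)$. Then \eqref{rem} gives $P(x+u)\le P(x)/2$ for small $x$. If we start close enough to $0$, this step can be repeated indefinitely. The iterates converge to a feasible point within distance $2HP(x)$ of $x$.
\end{proof}

\subsection{Points with several branches}

When $\|x^*\|_0<s<n$, PCQ on every branch is sufficient for $\C^{1,1}$-exactness, but it is not necessary. For instance, take $n=3$, $s=2$, $x^*=0$ and $h(x)=(x_2,\,x_3-x_1^2)$. The error bound holds on $S$, whereas (Q2) fails on $S_{\{1,2\}}$. The following less explicit criterion is valid at every feasible point.

\begin{theorem}\label{several}
Define $E$ using $C=\Omega\cap S$. The penalty is $\C^{1,1}$-exact at $x^*$ on $S$ if and only if, for each $w^*$ with $E(x^*,w^*)=0$, there is $\kappa$ such that
\[
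E(x,w)\le\kappa P(x)\qquad\text{for all $x\in S$ near $x^*$ and all $\|w-w^*\|\le\|x-x^*\|$}.
\]
\end{theorem}

\begin{proof}
For sufficiency, take $M$ as in Lemma~\ref{descent} and put $w^*:=-\nabla f(0)/M$. Then \eqref{desc} at $x=0$ gives $E(0,w^*)=0$. The vector $w=-\nabla f(x)/M$ satisfies $\|w-w^*\|\le\|x\|$, so \eqref{desc} gives exactness.

For necessity, suppose that $x^k\to0$ in $S$, $\|w^k-w^*\|\le r_k$ and $\delta_k:=E(x^k,w^k)>kP(x^k)$. The function $f_0(y):=\|y\|^2-\langle w^*,y\rangle$ is nonnegative on $C$. By \eqref{E1} and Lemma~\ref{strict},
\[
\delta_k-2r_k^2\le\langle w^*,x^k\rangle\le r_k^2+\tau P(x^k).
\]
So $\delta_k$ and $\langle w^*,x^k\rangle$ are $O(r_k^2)$. Lemma~\ref{glue} with $\alpha=1$ shows that
\[
f:=f_0+\sum_k\chi_k\big(Q_{x^k,w^k}-f_0\big)
\]
is $\C^{1,1}$. It is nonnegative on $C$, and $f(x^k)=-\delta_k<-kP(x^k)$. This contradicts Lemma~\ref{strict}.
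\end{proof}

\section{Pseudonormality beyond error bounds}\label{S4}

\subsection{Second-order CC-pseudonormality}

Let $g,h\in\C^2$. For $J\in\J(x^*)$, let $G_J$ be the matrix with rows $\nabla_Jg_i(x^*)$, $i\in\I(x^*)$, and $\nabla_Jh_j(x^*)$, $j=1,\dots,p$. Put
\[
\nu_J:=|\I(x^*)|+p-\mathrm{rank}\,G_J .
\]

\begin{definition}
The point $x^*$ is \emph{second-order CC-pseudonormal} if there are no $J\in\J(x^*)$ and $(\lambda,\mu)$ for which $\ell:=\langle\lambda,g\rangle+\langle\mu,h\rangle$ satisfies all of the following:
\begin{itemize}
\item[(1)] $\nabla_J\ell(x^*)=0$;
\item[(2)] $\lambda\ge0$, and $\lambda_i=0$ for $i\notin\I(x^*)$;
\item[(3)] $\ell(x^k)>0$ along some sequence $x^k\to x^*$ in $S_J$;
\item[(4)] the restriction of $\nabla^2\ell(x^*)$ to $S_J\cap\ker G_J$ has fewer than $\nu_J$ negative eigenvalues.
\end{itemize}
\end{definition}

The CC-pseudonormality of \cite{PXXT} already rules out (1)--(3), so it implies the new condition. The comparison of index and corank in (4) is borrowed from the theory of abnormal extremals \cite{AS,Arutyunov}. The proof below combines it with the limiting argument of \cite{BO}.

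\begin{theorem}\label{sopn}
If $x^*$ is second-order CC-pseudonormal, then PCQ holds on every branch at $x^*$. Hence, if $x^*$ is a local minimizer of \eqref{P1} with $f\in\C^{1,1}$, it is a local minimizer of \eqref{P2} for all large $\tau$.
\end{theorem}

\begin{proof}
Fix a branch and identify it with $\R^s$. Put
\[
b:=(g_{\I(x^*)},h):\R^s\to\R^q,\qquad\mathcal K:=\R_-^{|\I(x^*)|}\times\{0\}^p,\qquad\varphi(x):=\dist(b(x),\mathcal K)\le P(x).
\]
By Theorem~\ref{suff}, it suffices to prove \eqref{U}. If \eqref{U} fails, then \eqref{E} gives $z^k\to0$ with
\[
\min_x\big\{\|x-z^k\|^2+k\varphi(x)\big\}<\dist(z^k,C)^2 .
\]
The minimizers $x^k$ tend to $0$ and satisfy $\varphi(x^k)>0$. The distance to $\mathcal K$ is $\C^1$ outside $\mathcal K$, and its gradient at $b(x^k)$ is the unit vector
\[
\xi^k:=\big(g^+_{\I(x^*)}(x^k),\,h(x^k)\big)/\varphi(x^k).
\]
Pass to a subsequence with $\xi^k\to\xi=(\lambda,\mu)$. Then (2) holds. Fermat's rule gives $Db(x^k)^\top\xi^k=2(z^k-x^k)/k\to0$, which yields (1). If $\xi_i\ne0$, then $b_i(x^k)$ eventually has the sign of $\xi_i$, which yields (3).

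The subspace $V_k:=\{u\mid Db(x^k)u\in\R\xi^k\}$ has dimension at least $s-q+1$. Let $u\in V_k$, with $Db(x^k)u=a\xi^k$. For small $t$ we have $\dist(b(x^k)+ta\xi^k,\mathcal K)=\varphi(x^k)+ta$. Therefore
\[
\varphi(x^k+tu)=\varphi(x^k)+ta+\tfrac12t^2\langle\xi^k,D^2b(x^k)[u,u]\rangle+o(t^2).
\]
Minimality of $x^k$ gives $\langle\xi^k,D^2b(x^k)[u,u]\rangle\ge-2\|u\|^2/k$.

A subsequence of $V_k$ converges to a subspace $V$ of dimension at least $s-q+1$. The form $\nabla^2\ell(0)$ is positive semidefinite on $V$. Since $G_JV\subseteq\R\xi$ and $G_J^\top\xi=0$, we have $V\subseteq\ker G_J$. This kernel has dimension $s-q+\nu_J$, so $V$ has codimension at most $\nu_J-1$ in it. Thus (4) holds as well, a contradiction.
\end{proof}

\subsection{Sparse orthonormal vectors}

For $x=(u,v)\in\R^N\times\R^N$, with $N\ge2$ and $2\le s\le2N$, consider the constraints
\begin{equation}\label{ortho}
h(x)=\big(\|u\|^2-1,\ \|v\|^2-1,\ \langle u,v\rangle\big)=0,\qquad\|u\|_0+\|v\|_0\le s .
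\end{equation}
With $f=-u^\top\Sigma u-v^\top\Sigma v$, this is sparse principal component analysis with two components.

For $N\ge3$ and $s=4$, the error bound fails at $(e_1,e_2)$. Indeed, $P=3t^2$ at $(e_1+te_3,\,e_2+te_3)$. For $0<t<1$, every point of $S$ at distance less than $t$ from this point has the same support, and so has $\langle u,v\rangle\ne0$. No qualification that implies the error bound applies here. In particular, CC-pseudonormality and RCPLD fail.

\begin{corollary}
Every feasible point of \eqref{ortho} is second-order CC-pseudonormal. Hence, for $f\in\C^{1,1}$, each local minimizer of \eqref{P1} is a local minimizer of \eqref{P2} for large $\tau$. If $F_{\tau_0}$ is bounded below for some $\tau_0$, as it is for every quadratic $f$, then the two problems have the same global minimizers for all large $\tau$.
\end{corollary}

\begin{proof}
Write $J=(J_1,J_2)$. At a feasible point, condition (1) reads
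\[
2\mu_1u+\mu_3v_{J_1}=0,\qquad2\mu_2v+\mu_3u_{J_2}=0 .
\]
Inner products with $u$ and $v$ give $\mu_1=\mu_2=0$. A nonzero multiplier therefore has $\mu_3\ne0$, and it forces $v_{J_1}=u_{J_2}=0$ and $\nu_J=1$. If $J_1\cap J_2=\emptyset$, then $\ell$ vanishes on $S_J$, so (3) fails. If $i\in J_1\cap J_2$, then $(e_i,\pm e_i)\in S_J\cap\ker G_J$. The form $\nabla^2\ell$ takes the values $\pm2\mu_3$ on these vectors, so (4) fails. The local assertion now follows from Theorem~\ref{sopn}.

Let $f^*$ be the optimal value of \eqref{P1}. Suppose that for every $k$ some $x^k\in S$ has $F_k(x^k)<f^*$. Since $F_{\tau_0}$ is bounded below, $P(x^k)\to0$. The sequence is thus bounded, and a subsequence converges to a global minimizer of \eqref{P1}. This contradicts local exactness at that point. Hence $F_\tau\ge f^*$ on $S$ for some $\tau$, and the global minimizers coincide for every larger parameter.
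\end{proof}

\section{Conclusion}\label{S5}

For nonlinear programs with $\C^3$ constraints, and for such CCO problems at points of full cardinality, we have identified the weakest constraint qualification for exact penalization in each of the classes $\C^1$, $\C^{1,\alpha}$ and $\C^2$. Below $\C^{1,1}$ it is the error bound. For $\C^{1,1}$ and $\C^2$ objectives it is PCQ, which can be verified through second-order CC-pseudonormality.

Two questions remain. PCQ is sufficient for objectives smoother than $\C^2$, but we do not claim that it is necessary for them. At points with several branches, it would be useful to replace Theorem~\ref{several} by a criterion stated in terms of multipliers.

\end{document}
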